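# Nearly Tight Approximability of the Densest Diverse Subgraph Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense subgraphs of attributed networks are often drawn almost entirely from one group of vertices, which makes them poor choices for teams, recommendations or summaries. The *Densest Diverse Subgraph Problem* (DDSP) asks for the densest subgraph in which no group exceeds a prescribed share. For an $n$-vertex graph that itself meets this requirement, the best known approximation ratio was $O(\sqrt n)$, and the best known hardness factor was $2-\varepsilon$. We show that, under the Exponential Time Hypothesis (ETH), the optimal polynomial-time ratio is $\log n/(\log\log n)^{1\pm o(1)}$. We give a deterministic algorithm with ratio $O(\log n\,\log\log\log n/\log\log n)$, which is below the integrality gap of the natural linear relaxation, and a near-linear-time peeling algorithm with ratio $O(\log n)$. We then prove that no constant ratio is possible unless P = NP, and that Gap-ETH excludes every ratio $o(\log n/\log\log n)$. The lower bounds hold for unweighted graphs with equal groups that must be equally represented.

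## 1 Introduction

Finding a tightly connected set of vertices is a basic step in community detection, team formation and recommendation. When vertices carry an attribute, such as nationality or political leaning, one often wants the selected set to represent many attribute values.

Without attributes, two formulations dominate (see Lanciano et al., 2023). The Densest Subgraph problem maximizes induced weight per vertex and is solvable in polynomial time (Goldberg, 1984; Charikar, 2000). The Densest $k$-Subgraph (D$k$S) problem fixes the number of vertices. It can be approximated within $O(n^{1/4+\varepsilon})$ (Bhaskara et al., 2010), and ETH excludes ratios up to an almost polynomial function of $n$ (Manurangsi, 2017).

Lu, Sidiropoulos and Konar (2025) add group quotas to D$k$S. Their problem, VAC-D$k$S, inherits this hardness. Part of their motivation is the weak guarantee available when group *shares* are prescribed and the size is free. They point out that the known ratio then deteriorates from a constant to order $\sqrt n$, and that the known method gives every group the same bound. This raises the question of how hard proportional representation is in itself. We answer it up to a triply logarithmic factor.

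### 1.1 Related Work: Proportional Representation in Dense Subgraphs

Anagnostopoulos et al. (2020) studied two groups that must be equally represented. If the groups have equal size, they obtain ratio 2 and show that it is optimal under the Small Set Expansion Hypothesis. For arbitrary group sizes, they show that the problem contains Densest At-Most-$k$-Subgraph, because a small group caps the size of every solution. Requiring the input graph to be feasible removes this hidden size constraint.

Miyauchi et al. (2023) introduced DDSP, which allows any number of groups and any maximum share $\alpha$. For feasible input graphs they obtain ratio $2\min\{\lceil1/\alpha\rceil,\alpha n\}=O(\sqrt n)$. Their algorithm finds a dense set without using the groups and then pads it. To our knowledge, this ratio has not been improved.

DDSP on feasible graphs also contains Densest At-Least-$k$-Subgraph, whose hardness was recently revisited by Laekhanukit et al. (2026). That special case has a 2-approximation, so it cannot give a larger lower bound. Kariotakis et al. (2025) obtain tractable formulations for a binary attribute by replacing the constraint with a regularizer.

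Our proofs borrow several ideas.

- **Algorithms.** Threshold rounding and the charging argument for peeling are due to Charikar (2000), and peeling in batches to Bahmani et al. (2012). Truncated walks come from Spielman and Teng (2013) and Andersen (2010). The trade-off between walk length and expansion follows Arora et al. (2010). The spectral bound from an orientation is that of Hayes (2006).
- **Hardness.** Instances at many scales were combined by Demaine et al. (2008) for Unique Coverage. Hiding a few tested coordinates among many others goes back to Feige and Kilian (2000), and Khot et al. (2017) use this with linear sketches as labels. Our contraction lemma is modeled on fortification (Moshkovitz, 2014) and analytic parallel repetition (Dinur and Steurer, 2014). Using unordered samples as questions follows birthday repetition (Aaronson et al., 2014; Manurangsi and Raghavendra, 2017).

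### 1.2 Our Contributions

This paper has three contributions.

- **A sublogarithmic ratio.** We lower the ratio for DDSP from $O(\sqrt n)$ to $O(\log n\,\log\log\log n/\log\log n)$. The algorithm uses a linear program to isolate a bounded-degree part of the graph, and random walks on that part to shrink the groups.
- **Nearly matching hardness.** We prove the first superconstant lower bounds for feasible input graphs. Under Gap-ETH, they are within a factor $O(\log\log\log n)$ of the upper bound. The main tool is a projection game that stays sound even when each question may use a $1/\mathrm{poly}(L)$ fraction of an alphabet of size exponential in $L$.
- **Simple algorithms.** Balanced peeling achieves a logarithmic ratio in near-linear time. A logarithmic ratio also holds, up to integer rounding, when each group has its own lower and upper share.

### 1.3 Notation

Logarithms are to base 2. For a vector $z$ indexed by vertices, $z(S)=\sum_{v\in S}z_v$. We write $\mathbf 1_S$ for the indicator vector of $S$, $w(S)$ for the total weight of the edges inside $S$, and $A$ for the weighted adjacency matrix. Approximation ratios are at least 1. Parameters introduced in an appendix are local to it.

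## 2 Problem Statement

Let $G=(V,E,w)$ be a simple undirected graph with $n$ vertices, $m$ edges and nonnegative rational weights. Let $C_1,\dots,C_r$ partition $V$ into nonempty *groups*. The *height* of a set is $h(S)=\max_i|S\cap C_i|$, and the height of a nonnegative vector is $h(x)=\max_i x(C_i)$. Let $q=h(V)$ be the size of the largest group.

**Definition 1 (DDSP; Miyauchi et al., 2023).** Given $\alpha\in[1/r,1]$, a nonempty set $S$ is *diverse* if $h(S)\le\alpha|S|$. DDSP asks for a diverse set of maximum density $w(S)/|S|$. We denote the maximum by OPT.

As in the guarantee of Miyauchi et al., **we assume throughout that $V$ is diverse**. Put $\kappa=\lceil1/\alpha\rceil\le2/\alpha$.

**Lemma 1.** *Every nonempty set $S$ can be padded in time $O(n)$ to a diverse set of size $\max\{|S|,\lceil h(S)/\alpha\rceil\}$.*

*Proof.* We have $\sum_i\min\{h(S),|C_i|\}\ge h(S)\,n/q\ge h(S)/\alpha$. So vertices can be added without raising the height until the stated size is reached. ∎

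This suggests an unconstrained objective:
$$\operatorname{val}(S)=\frac{w(S)}{h(S)},\qquad \operatorname{val}^*=\max_{S\ne\emptyset}\operatorname{val}(S).$$
If the groups have equal size and $\alpha=1/r$, Lemma 1 gives $\mathrm{OPT}=\operatorname{val}^*/r$. In general we lose only a constant factor.

**Lemma 2.** *A deterministic polynomial-time $R(n)$-approximation for maximizing $\operatorname{val}$ gives a deterministic polynomial-time $20R(n)$-approximation for DDSP.*

*Proof.* See Appendix A. ∎

## 3 Main Theoretical Results

### 3.1 The Upper Bound

**Theorem 1.** *DDSP has a deterministic polynomial-time algorithm with approximation ratio*
$$O\!\left(\frac{\log n\,\log\log\log n}{\log\log n}\right).$$

*Proof.* The algorithm is in Section 4.2 and its analysis is in Appendix B. ∎

The natural relaxation of $\operatorname{val}^*$ cannot certify this ratio. It maximizes $\sum_{uv\in E}w_{uv}\min\{x_u,x_v\}$ over $x\ge0$ with $h(x)\le1$. Take $g$ groups of size $2^g$, and in group $i$ place a uniformly weighted clique with $2^i$ vertices and total weight $2^i$. The relaxation has value at least $g=\Omega(\log n)$. A set of height $t$ has value at most $\sum_i\min\{2^i/t,\,t/2^i\}\le4$.

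### 3.2 The Lower Bound

In that example each clique is useful only near one height. Our reduction builds $L$ gadgets that behave in this way when a formula is far from satisfiable. When the formula is satisfiable, all of them are useful at height 1.

Call a 3-CNF formula *regular* if every clause has three distinct variables and every variable occurs in exactly five clauses. Call it *$\gamma$-far* if every assignment violates at least a $\gamma$ fraction of the clauses.

**Theorem 2.** *For every $\gamma\in(0,1)$ there are a constant $c_0$ and a deterministic reduction as follows. Its input is a regular formula $\varphi$ on $N$ variables and an integer $L\ge c_0$ with $N\ge c_0L\log L$. In time $(N/(L\log L))^{O(L\log L)}$, it outputs a number $\Theta>0$ and a simple unweighted graph whose groups have a common size $2^{O(L\log L)}$, such that:*

- *if $\varphi$ is satisfiable, then $\operatorname{val}^*\ge L\Theta/2$;*
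- *if $\varphi$ is $\gamma$-far, then $\operatorname{val}^*\le2\Theta$.*

*Proof.* See Appendix C. ∎

We use Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) in its sparse form: for some $\gamma,\varepsilon>0$, satisfiable and $\gamma$-far 3-CNF formulas with $N$ clauses cannot be distinguished in time $O(2^{\varepsilon N})$.

**Corollary 1.** *There is a constant $c>0$ for which the following hold for DDSP, even on unweighted graphs with equal groups and $\alpha=1/r$.*

1. *For every sufficiently large fixed group size $q$, ratio $c\log q/\log\log q$ is NP-hard. In particular, every constant ratio is NP-hard.*
2. *Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm has ratio $(\log n)^{1-\varepsilon}$, for any $\varepsilon>0$.*
3. *Under ETH, no polynomial-time algorithm has ratio $c\log n/(\log\log n\,\log\log\log n)$.*
4. *Under Gap-ETH, no polynomial-time algorithm has ratio $o(\log n/\log\log n)$.*

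*Proof.* See Appendix D. ∎

Theorem 2 bounds the value of *every* set. So these lower bounds persist, with a smaller $c$, for algorithms that may exceed the share $\alpha$ by a constant factor. Theorem 1 and part 3 together give the threshold.

**Corollary 2.** *Under ETH, the optimal polynomial-time approximation ratio for DDSP is $\log n/(\log\log n)^{1\pm o(1)}$.*

## 4 Algorithms for DDSP

Let $z\ge0$ be indexed by a vertex set $W$, and let $T\ge1$ be an integer. The set $\operatorname{top}_T(z)$ contains, from each $C_i\cap W$, the $T$ vertices with the largest entries, or all of them if there are fewer. This is a form of the linear maximization step in the Frank–Wolfe method of Lu et al. (2025). It satisfies
$$y^{\mathsf T}z\le z(\operatorname{top}_T(z))\qquad\text{for } y\in[0,1]^W \text{ with } h(y)\le T, \tag{1}$$
$$z(S\setminus\operatorname{top}_T(z))\le\frac{h(S)}{T}\,z(\operatorname{top}_T(z))\qquad\text{for } S\subseteq W. \tag{2}$$
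Inequality (2) holds because an omitted entry is at most the average of the $T$ entries kept in its group.

### 4.1 The Balanced Peeling Algorithm

**Algorithm 1.** Let $J=\lceil\log n\rceil$ and $W_J=V$. For $j=J-1,\dots,0$:

1. Let $z$ be the vector of weighted degrees in $G[W_{j+1}]$.
2. Keep only the vertices of $\operatorname{top}_{2^j}(z)$.
3. Of these, let $W_j$ be the $\kappa2^j$ vertices with the largest $z$, or all of them if there are fewer.

Pad every $W_j$ by Lemma 1 and return the densest result.

**Theorem 3.** *Algorithm 1 has ratio $8\lceil\log q\rceil+5$ and uses $O((m+n)\log n)$ arithmetic operations.*

*Proof.* See Appendix E. ∎

By Corollary 1, the dependence on $q$ is optimal up to a factor $O(\log\log q)$ unless P = NP.

### 4.2 The Shrinking Algorithm

Peeling pays once for each halving of the height. The next algorithm, which maximizes $\operatorname{val}$, guesses the optimal height $t$ and halves $\log(h(W)/t)$ in each stage. It *records* candidate sets along the way and returns the nonempty recorded set of largest value.

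**Initialization.** Assume $n\ge16$. Let $\ell=\lceil10\log n/\log\log n\rceil$, and let $b_0\ge1$ be the least power of two with $6b_0\ell\ge\log n$. A stage with parameter $b$ uses
$$\delta=4^{-b},\qquad K=4t\delta^{-\ell},\qquad H=(\ell+1)K,\qquad \eta=\frac{\delta^2}{16\lceil n^{3/\ell}\rceil}.$$

**Subroutine Split$(W,b,D)$.** All vectors are restricted to $W$. A *split* writes the weight of each edge $e=uv$ inside $W$ as a sum of nonnegative parts, $w_e=w^0_e+w_{e,u}+w_{e,v}$. Its *load* is
$$\mu_v=2^{-b}\sum_{e\ni v}w^0_e+b\sum_{e\ni v}w_{e,v}.$$
Use linear programming to find a saddle point of $\mu^{\mathsf T}x$, where the split minimizes and $x\in[0,1]^W$ with $h(x)\le t$ maximizes. For $j=0,\dots,D$, put $T=2^{j+1}t$ and
$$y^{(j)}_v=\min\{1,\,2^j\max\{x_v,2^{-D}\}\},\quad X=\operatorname{top}_T(Ay^{(j)}),\quad Y=\operatorname{top}_T(A\mathbf 1_X),$$
and record $X\cup Y$. Return the split and $\Lambda=\mu(\operatorname{top}_t(\mu))$.

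**Subroutine Walk$(Z)$.** This uses the current weights $w^0$ and the positive vertex weights $\pi$ set in step 2 below. Let $M_{uv}=w^0_{uv}/\pi_u$ for $u,v\in Z$. For each $c\in Z$:

1. Set $p_0=\mathbf 1_{\{c\}}$. For $j<\ell$, obtain $p_{j+1}$ from $M^{\mathsf T}p_j$ by zeroing the entries outside $\operatorname{top}_K(M^{\mathsf T}p_j)$.
2. Let $B$ be the union of the supports of $p_0,\dots,p_\ell$.
3. Starting from $B$, repeatedly delete a vertex $v$ whose $w^0$-degree in the remaining set is below $\eta\pi_v$. If a nonempty set remains, return it as a *piece*.

If no $c$ yields a piece, report failure.

**Algorithm 2.** For each $t\in\{1,\dots,q\}$, set $W=V$ and run the following stage for $b=b_0,b_0/2,\dots,1$.

1. Call Split$(W,b,6b\ell)$. If $\Lambda=0$, go to the next $t$.
2. Let $U_0=\operatorname{top}_t(\mu)$. For $v\in C_i$, set $\pi_v=\pi^{(i)}:=\frac{2^b}{t}\left(\mu(U_0\cap C_i)+\frac\Lambda n\right)$.
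3. Set $U=U_0$ and $Z=W\setminus U_0$. While Walk$(Z)$ returns a piece, move the piece from $Z$ to $U$. Once the pieces of this stage contain at least $H$ vertices of a group, call the group *full* and delete its remaining vertices from $Z$.
4. With $z=A\mathbf 1_U$ restricted to $W$, let $W'=U\cup\operatorname{top}_{3H}(z)$. Record $W'$ and replace $W$ by it.

After the last stage for this $t$, call Split$(W,1,3\ell)$.

**Complexity analysis.** There are at most $n$ values of $t$ and $1+\log b_0$ stages for each. A stage solves one primal–dual pair of linear programs and calls Walk at most $n$ times. All numbers have polynomial bit length, so the running time is polynomial.

### 4.3 Group-Specific Shares

**Theorem 4.** *Let $0\le\alpha_i\le\beta_i\le1$ be rationals with $\alpha_in\le|C_i|\le\beta_in$ for all $i$. Let $\mathrm{OPT}'$ be the maximum density of a nonempty $S$ with $\alpha_i|S|\le|S\cap C_i|\le\beta_i|S|$ for all $i$. In polynomial time one can find a set $T$ of density at least $\mathrm{OPT}'/(2+\ln n)$ with $\lfloor\alpha_i|T|\rfloor\le|T\cap C_i|\le\lceil\beta_i|T|\rceil$ for all $i$.*

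*Proof.* See Appendix F. ∎

## 5 Conclusion

When the population itself meets the required shares, proportional representation costs a slightly sublogarithmic factor in approximation, and under ETH this cost is unavoidable. The much greater hardness of VAC-D$k$S comes with its control of the solution size, and our algorithms give no guarantee for that problem. Our bounds are not exactly tight: a factor $\log\log\log n$ remains under Gap-ETH, and its square under ETH. We have not evaluated the algorithms experimentally.

## Appendix A. Proof of Lemma 2

Take a polynomial-size family of maps from the groups to $\kappa$ buckets, under which any two groups collide with probability at most $1/\kappa$ (Carter and Wegman, 1979). For each map, treat the nonempty buckets as groups, run the given algorithm, and pad its output with respect to the original groups. Return the densest result. Primes denote height and value with respect to buckets.

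Let $S^*$ be optimal for DDSP, and put $t=\alpha|S^*|\ge h(S^*)$. For $v\in S^*$, the expected number of vertices of $S^*$ that other groups contribute to the bucket of $v$ is at most $|S^*|/\kappa\le t$. So this bucket holds more than $5t$ vertices of $S^*$ with probability at most $1/4$. Delete all such buckets from $S^*$. Each edge survives with probability at least $1/2$. Hence, for some map,
$$\max_S\operatorname{val}'(S)\ge \frac{w(S^*)}{10t}=\frac{\mathrm{OPT}}{10\alpha}.$$

Conversely, every $S$ has $|S|\le\kappa h'(S)$ and $h(S)\le h'(S)$. Its padding has at most $\kappa h'(S)$ vertices, and so has density at least $\alpha\operatorname{val}'(S)/2$. ∎

## Appendix B. Proof of Theorem 1

Let $\sigma$ be the value returned by Algorithm 2. Every recorded set $X$ then satisfies $w(X)\le\sigma h(X)$. Fix $t$.

**Lemma 3.** *If $h(W)\le t2^D$, then Split$(W,b,D)$ returns $\Lambda\le16(D+1)t\sigma$.*

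*Proof.* By (1), the saddle value is $\Lambda$. Minimizing over splits edge by edge gives
$$\Lambda=\sum_{uv}w_{uv}\,\phi(x_u,x_v),\qquad \phi(a,a')=\min\{ba,\ ba',\ 2^{-b}(a+a')\}.$$
Let $\bar x_v=\max\{x_v,2^{-D}\}$. Replacing $x$ by $\bar x$ does not decrease any term, and $h(\bar x)\le2t$.

Consider an edge with $a=\bar x_u\le a'=\bar x_v$, and put $g=\max\{1,\log(a'/a)\}$. If $a'\le2^ba$, then $\phi(a,a')\le2a$. Otherwise $\phi(a,a')\le ba\le ag$. In both cases $\phi(a,a')\le2ag$.

At least $g$ integers $j$ lie between $\lceil\log(1/a')\rceil$ and $\lceil\log(1/a)\rceil$ inclusive, and all are in $[0,D]$. For each of them, $y^{(j)}_v=1$ and $y^{(j)}_u\ge2^{j-1}a$. Therefore
$$\phi(a,a')\le4\sum_{j=0}^D2^{-j}y^{(j)}_uy^{(j)}_v. \tag{3}$$

Fix $j$ and write $y=y^{(j)}$. Since $h(y)\le T=2^{j+1}t$, two applications of (1) give
$$y^{\mathsf T}Ay\le\mathbf 1_X^{\mathsf T}Ay\le\mathbf 1_X^{\mathsf T}A\mathbf 1_Y\le2w(X\cup Y)\le4T\sigma.$$
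Thus $\sum_{uv}w_{uv}y_uy_v\le2^{j+2}t\sigma$. Multiplying (3) by $w_{uv}$ and summing over edges proves the lemma. ∎

In a stage with $\Lambda>0$, every $v\in C_i\cap(W\setminus U_0)$ has $\mu_v\le\mu(U_0\cap C_i)/t$. The definition of $\pi$ therefore gives
$$\sum_{e\ni v}w^0_e\le\pi_v\ \ (v\in W\setminus U_0),\qquad t\sum_i\pi^{(i)}\le2^{b+1}\Lambda,\qquad \frac{\pi(W)}{\min_v\pi_v}\le n(n+1)\le n^3. \tag{4}$$

**Lemma 4.** *Every piece has height at most $H$. If Walk$(Z)$ fails, then $w^0(S)\le\delta\pi(S)$ for every $S\subseteq Z$ with $h(S)\le t$.*

*Proof.* A piece lies in a union of $\ell+1$ sets of height at most $K$, which gives the first claim.

For the second, take an inclusion-minimal $S\subseteq Z$ with $h(S)\le t$ and $w^0(S)>\delta\pi(S)$. By minimality, each $v\in S$ has $w^0$-degree above $\delta\pi_v$ inside $S$. Start the walk at any $c\in S$.

By (4), $M$ is substochastic, so each $p_j$ has total mass at most 1. By (2), a truncation removes at most $t/K$ of mass from $S$. Hence $p_{j+1}(S)\ge\delta p_j(S)-t/K$, and
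$$p_\ell(S)\ge\delta^\ell-2t/K=\delta^\ell/2.$$
Let $M_B$ be the principal submatrix of $M$ on $B$. All the $p_j$ are supported on $B$, so
$$(M_B^\ell\mathbf 1)_c\ge\delta^\ell/2. \tag{5}$$

Suppose that the deletions empty $B$. Orient each edge of $B$ away from the endpoint deleted first. Each vertex $v$ then has outgoing weight below $\eta\pi_v$ and incoming weight at most $\pi_v$. The matrix $M_B$ is self-adjoint for the inner product $\langle f,g\rangle=\sum_v\pi_vf_vg_v$, and
$$|\langle f,M_Bf\rangle|\le\sum_{u\to v}w^0_{uv}\left(\eta^{-1/2}f_u^2+\eta^{1/2}f_v^2\right)\le2\sqrt\eta\,\langle f,f\rangle.$$
So its operator norm is at most $2\sqrt\eta$. By (4) and the choice of $\eta$,
$$(M_B^\ell\mathbf 1)_c\le(2\sqrt\eta)^\ell\sqrt{\pi(B)/\pi_c}\le(\delta/2)^\ell.$$
Since $\ell\ge10$, this contradicts (5). So Walk finds a piece. ∎

**Lemma 5.** *Suppose a stage starts with $h(W)\le t2^{6b\ell}$ and has $\Lambda>0$. Then $h(W')\le t2^{3b\ell}$, and every $S\subseteq W$ with $h(S)\le t$ satisfies*
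$$w(S)-w(S\cap W')=O(\ell t\sigma).$$

*Proof.* Pieces contribute at most $2H$ vertices to any group, so $h(U)\le t+2H\le3H$. As $\ell\ge10$,
$$h(W')\le6H=24(\ell+1)4^{b\ell}t\le t2^{3b\ell}.$$
Since $W'$ is recorded, $w(W')\le6H\sigma$.

An edge of $S$ that is not inside $W'$ either joins $U$ to $S\setminus W'$ or lies inside $S\setminus U$. We divide the weight of these edges into four parts.

*Edges from $U$ to $S\setminus W'$.* By (2), they weigh at most
$$\frac t{3H}\,z(\operatorname{top}_{3H}(z))\le\frac t{3H}\cdot2w(W')\le4t\sigma.$$

*The parts $w_{e,u}+w_{e,v}$ of edges inside $S\setminus U$.* They total at most $\mu(S)/b\le\Lambda/b$.

*The parts $w^0_e$ of edges inside $S\setminus U$ that meet a full group.* By (4), they total at most $t\sum_{i\text{ full}}\pi^{(i)}$. The pieces are disjoint, and a vertex $v$ of a piece has degree at least $\eta\pi_v$ in that piece. Hence
$$\eta H\sum_{i\text{ full}}\pi^{(i)}\le2w(U)\le12H\sigma.$$
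So this part is at most $12t\sigma/\eta$.

*The remaining parts $w^0_e$.* These edges lie inside $S\cap Z$ for the final $Z$, on which Walk fails. By Lemma 4 and (4), they total at most $\delta2^{b+1}\Lambda\le\Lambda/b$.

Lemma 3 with $D=6b\ell$ gives $\Lambda/b=O(\ell t\sigma)$. Moreover, $b\le b_0\le1+(\log\log n)/30$ and $n^{3/\ell}\le(\log n)^{3/10}$. Thus $1/\eta=O((\log n)^{2/15+3/10})=O(\ell)$. All four parts are $O(\ell t\sigma)$. ∎

Now let $S^*$ maximize $\operatorname{val}$, and consider the run with $t=h(S^*)$. The choice of $b_0$ ensures the height hypothesis of Lemma 5 in the first stage. The lemma itself ensures it in each later stage. If some stage has $\Lambda=0$, then $w(W)=0$ and no weight of $S^*$ remains in $W$.

Otherwise the stages end with $h(W)\le t2^{3\ell}$. The final split has $b=1$, so each edge inside $S^*\cap W$ contributes exactly $w_e$ to the load of that set. By Lemma 3,
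$$w(S^*\cap W)\le\mu(S^*\cap W)\le\Lambda=O(\ell t\sigma).$$
Adding the losses of all stages gives $\operatorname{val}^*=O(\ell(1+\log b_0))\,\sigma$. Lemma 2 completes the proof. ∎

## Appendix C. Proof of Theorem 2

### C.1 Parameters

A random vector $\xi\in\Gamma=\mathbb F_2^{K}$ is *$\varepsilon$-biased* if $|\mathbb E(-1)^{\langle\chi,\xi\rangle}|\le\varepsilon$ for all $\chi\ne0$. Biases multiply under independent sums, and dropping coordinates does not increase the bias. For $u:\Gamma\to\mathbb R_{\ge0}$, Parseval's identity gives
$$\mathbb E\sum_yu(y)u(y+\xi)\le\varepsilon\|u\|_2^2+\|u\|_1^2/|\Gamma|. \tag{6}$$
For fixed $\varepsilon$, an $\varepsilon$-biased multiset of size $O(K)$ can be constructed in polynomial time (Naor and Naor, 1993).

Choose the following constants in order. They depend only on $\gamma$, and $H_2$ is the binary entropy.

- An integer $k$ with $\rho:=(1+\gamma/6)^{-1}+2/k<1$. Note that $\rho>1/2$.
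- An integer $p$ with $\mathbb E\,2^X\le\rho^{-1/4}$, where $X$ counts the elements of a $3k$-element set missed by $p$ independent uniform draws.
- A number $\theta\in(0,1/2)$ with $2^{pH_2(\theta)+(p+2)\theta}\le\rho^{-1/4}$.
- A number $\lambda\in(0,\gamma/6]$ with $7^k\lambda^\theta\le1/4$.
- $B=3k+4$.

Given $L$, put
$$d=\lceil\theta^{-1}\log(10L)\rceil,\qquad K=2BdL,\qquad M=\lceil24K/\lambda^2\rceil.$$
Both $K$ and $M$ are of order $L\log L$. For large $c_0$ we have $d^2\le M\le N$ and $(3kd)^2\le N/4$.

Assign to each variable $v$ a vector $\xi_v\in\mathbb F_2^K$ by cycling through a $(\lambda/4)$-biased multiset. For large $c_0$ that multiset has size at most $\lambda N/4$, so $\xi_v$ is $(\lambda/2)$-biased when $v$ is uniform.

Call a multiset $Q$ of $M$ variables *good* if $\xi_v$ is $\lambda$-biased for a uniform element $v$ of $Q$. By Hoeffding's inequality, $M$ independent uniform variables fail to form a good multiset with probability at most $2^{K+1}e^{-M\lambda^2/8}\le2^{-K}$.

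### C.2 The gadgets

For each $j\in\{1,\dots,L\}$ we build a weighted bipartite gadget. In it, $\Gamma=\mathbb F_2^{2Bdj}$, and each $\xi_v$ is cut to its first $2Bdj$ coordinates.

A *block* is a $k$-tuple of clauses. It has $3k$ *slots*, one for each occurrence of a variable. An *answer* to a block assigns a bit to every slot so that each clause is satisfied. No consistency between clauses is required, so a block has $7^k$ answers.

- **Right groups.** There is one for each multiset $Q$ of $M$ variables. Its vertices are the labels $y\in\Gamma$.
- **Left groups.** There is one for each pair $(Q',\mathbf c)$, where $Q'$ is a multiset of $M-d$ variables and $\mathbf c=(c_1,\dots,c_d)$ is a tuple of blocks. Its vertices are the labels $(y',\mathbf a)$, where $y'\in\Gamma$ and $a_i$ answers $c_i$.
- **Edges.** Draw the variables of $Q'$, the clauses of $\mathbf c$, and one slot $s_i$ of each block, all uniformly and independently. Let $v_i$ be the variable in slot $s_i$, and let $Q=Q'+\{v_1,\dots,v_d\}$. For each outcome, join each vertex $(y',\mathbf a)$ of group $(Q',\mathbf c)$ to the vertex
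$$y'+\sum_{i=1}^da_i(s_i)\,\xi_{v_i}$$
of group $Q$. The weight of the edge is the probability of the outcome, and parallel edges add.

Since $\varphi$ is regular, the $v_i$ are independent and uniform. Thus $Q$ consists of $M$ independent uniform variables. Given $Q$, the tuple $\mathbf v=(v_1,\dots,v_d)$ is a uniform sample from $Q$ without replacement.

**Completeness.** Let $x$ satisfy $\varphi$. In right group $Q$, choose $\sum_{v\in Q}x_v\xi_v$, summing with multiplicity. In left group $(Q',\mathbf c)$, choose $\sum_{v\in Q'}x_v\xi_v$ together with the answers given by $x$. Every outcome contributes its edge, so this set has height 1 and weight 1.

### C.3 A contraction lemma

From now on $\varphi$ is $\gamma$-far. For a function of some variables, some blocks and a label $y$, let $\|\cdot\|^2$ denote its square averaged over the variables and blocks and *summed* over $y$. For a nonnegative function $f(v,y)$, define
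$$(\mathcal Mf)(c,y)=\max_{a\text{ answers }c}\ \mathbb E_s\,f\big(v(s),\,y+a(s)\xi_{v(s)}\big),$$
where $s$ is a uniform slot of the block $c$ and $v(s)$ is its variable.

**Lemma 6.** *Suppose $\sum_yf(v,y)\le F$ for every $v$. Then $\sum_y(\mathcal Mf)(c,y)\le2F$ for every $c$, and*
$$\|\mathcal Mf\|^2\le\rho\|f\|^2+8F^2/|\Gamma|.$$

*Proof.* For a clause $\psi$, let
$$g_\psi(y)=\max_{a\text{ satisfies }\psi}\ \frac13\sum_{v\in\psi}f(v,y+a_v\xi_v),\qquad u(y)=\mathbb E_\psi\, g_\psi(y).$$
Bounding each term by the larger of $f(v,y)$ and $f(v,y+\xi_v)$ gives $\|g_\psi\|_1\le2F$ and $\mathbb E_\psi\|g_\psi\|_2^2\le2\|f\|^2$. The function $(\mathcal Mf)(c,\cdot)$ is the average of $g_\psi$ over the $k$ clauses of $c$. This proves the first claim. Since these clauses are independent,
$$\|\mathcal Mf\|^2\le\|u\|_2^2+\tfrac2k\|f\|^2. \tag{7}$$

Fix a maximizer for each pair $(\psi,y)$. Let $\tau(v,y)$ be the fraction of the clauses containing $v$ whose maximizer at $y$ sets $v$ to 1. By regularity,
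$$u(y)=\mathbb E_v\big[(1-\tau(v,y))f(v,y)+\tau(v,y)f(v,y+\xi_v)\big].$$
Multiply by $u(y)$ and sum over $y$. This gives $\|u\|_2^2=\mathbb E_v\sum_yf(v,y)\,\tilde u(v,y)$, where
$$\tilde u(v,y)=(1-\tau(v,y))\,u(y)+\tau(v,y+\xi_v)\,u(y+\xi_v).$$

For fixed $y$, round each $\tau(v,y)$ to a nearest bit. The resulting assignment violates at least a $\gamma$ fraction of the clauses, and on each of these it differs from the maximizer. Hence $\mathbb E_v\min\{\tau,1-\tau\}\ge\gamma/3$. Also, $\tau^2+(1-\tau)^2\le1-\min\{\tau,1-\tau\}$. Expanding the square and using (6),
$$\|\tilde u\|^2\le\left(1-\tfrac\gamma3\right)\|u\|_2^2+2\,\mathbb E_v\sum_yu(y)u(y+\xi_v)\le\left(1-\tfrac\gamma6\right)\|u\|_2^2+\frac{8F^2}{|\Gamma|}.$$
Since $2\|u\|_2^2\le\|f\|^2+\|\tilde u\|^2$, we obtain $(1+\gamma/6)\|u\|_2^2\le\|f\|^2+8F^2/|\Gamma|$. Substituting into (7) proves the lemma. ∎

### C.4 Soundness of one gadget

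**Lemma 7.** *Let $S$ be a subset of a gadget with $h(S)\le t$. Then $w(S)\le t$. If $t\le2^{-Bd}|\Gamma|$ or $t\ge2^{Bd}|\Gamma|$, then $w(S)\le t/L$.*

*Proof.* Each outcome gives one edge to each vertex of its left group. Hence $w(S)\le\min\{t,7^{kd}|\Gamma|\}$. This proves the first claim. It also settles the case $t\ge2^{Bd}|\Gamma|$, since then $7^{kd}|\Gamma|\le2^{-d}t\le t/L$.

Assume $t\le2^{-Bd}|\Gamma|$. Let $S_Q\subseteq\Gamma$ be the set of labels chosen in right group $Q$. For $z\in\{0,1\}^d$, write $z\cdot\xi_{\mathbf v}=\sum_iz_i\xi_{v_i}$. Call $y\in S_Q$ *crowded for $\mathbf v$* if $y+z\cdot\xi_{\mathbf v}\in S_Q$ for some $z$ of Hamming weight at least $\theta d$.

*Step 1: crowded labels carry little weight.* Outcomes in which $Q$ is not good contribute at most $2^{-K}t\le2^{-d}t$ to $w(S)$.

Fix a good $Q$ and a vector $z$ of weight at least $\theta d$. If $\mathbf v$ were sampled from $Q$ with replacement, then $z\cdot\xi_{\mathbf v}$ would be $\lambda^{\theta d}$-biased, and (6) would give
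$$\mathbb E\,|\{y\in S_Q: y+z\cdot\xi_{\mathbf v}\in S_Q\}|\le(\lambda^{\theta d}+2^{-Bd})\,t.$$
The sampled positions are distinct with probability at least $1/2$, because $d^2\le M$. So sampling without replacement at most doubles this bound.

There are at most $2^d$ vectors $z$, and in each outcome a right label has $7^{kd}$ left neighbors. For good $Q$, the edges whose right label is crowded therefore weigh at most
$$7^{kd}2^{d+1}(\lambda^{\theta d}+2^{-Bd})\,t\le4\cdot2^{-d}t.$$

Define the *score* of a left vertex as the fraction of slot tuples $\mathbf s=(s_1,\dots,s_d)$ for which its neighbor lies in $S$ and is not crowded. The weight not yet counted is at most the expectation, over $(Q',\mathbf c)$, of the total score of the vertices of $S$ in that group. Put $\beta=2^{-\theta d}$. Vertices of score below $\beta$ contribute at most $\beta t$. It remains to count the vertices of score at least $\beta$.

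*Step 2: each $y'$ has few answers of high score.* Fix $(Q',\mathbf c,y')$. For a slot tuple $\mathbf s$, let $Z(\mathbf s)$ be the set of $z\in\{0,1\}^d$ such that $y'+z\cdot\xi_{\mathbf v}$ lies in $S_Q$ and is not crowded. Two members of $Z(\mathbf s)$ differ in fewer than $\theta d$ places. Hence $|Z(\mathbf s)|\le2^{H_2(\theta)d}$.

The score of $(y',\mathbf a)$ is the probability that the bits of $\mathbf a$ at $\mathbf s$ form a member of $Z(\mathbf s)$. Draw $p$ independent slot tuples. An answer tuple is determined by its bits on these tuples and its bits on the slots never drawn. The draws in different blocks are independent, so
$$\sum_{\mathbf a}\operatorname{score}(y',\mathbf a)^p\le2^{pH_2(\theta)d}\,(\mathbb E\,2^X)^d\le2^{pH_2(\theta)d}\rho^{-d/4}.$$
By the choice of $\theta$, at most $\beta^2\rho^{-d/2}$ answer tuples have score at least $\beta$.

*Step 3: few $y'$ have any answer of high score.* Fix $Q'$, and let $f_0(\mathbf v,y)$ be the indicator of $y\in S_{Q'+\{v_1,\dots,v_d\}}$. Then $\|f_0\|^2\le t$, and $\sum_yf_0(\mathbf v,y)\le t$ for every $\mathbf v$.

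Define $f_i(c_1,\dots,c_i,v_{i+1},\dots,v_d,y)$ by applying $\mathcal M$ to $f_{i-1}$ in the arguments $(v_i,y)$, with the other arguments fixed. By Lemma 6 and induction, $\sum_yf_i\le2^it$ for all values of the other arguments, and
$$\|f_i\|^2\le\rho\|f_{i-1}\|^2+8\cdot4^{i-1}t^2/|\Gamma|.$$
Therefore
$$\|f_d\|^2\le(\rho^d+3\cdot4^d2^{-Bd})\,t. \tag{8}$$

Using the answer $a_i$ in place of the $i$-th maximum shows that, for every $\mathbf a$,
$$f_d(\mathbf c,y')\ge\mathbb E_{\mathbf s}\,f_0\Big(\mathbf v,\ y'+\sum_ia_i(s_i)\xi_{v_i}\Big)\ge\operatorname{score}(y',\mathbf a).$$
So the expected number of labels $y'$ that have an answer of score at least $\beta$ is at most $\beta^{-2}\|f_d\|^2$. By Step 2 and (8), vertices of score at least $\beta$ contribute at most
$$\rho^{-d/2}(\rho^d+3\cdot4^d2^{-Bd})\,t\le(\rho^{d/2}+3\cdot2^{-d})\,t.$$

Both $2^{-d}$ and $\rho^{d/2}$ are at most $\beta$. Adding the contributions gives $w(S)\le(1+4+1+4)\beta t\le t/L$. ∎

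### C.5 Combining the gadgets and removing the weights

Take the disjoint union of the $L$ gadgets, keeping their groups distinct. If $\varphi$ is satisfiable, some set has height 1 and weight $L$.

Suppose $\varphi$ is $\gamma$-far, and let $S$ have height $t$. The open intervals $(2^{(2j-1)Bd},2^{(2j+1)Bd})$ are disjoint. By Lemma 7, at most one gadget contributes more than $t/L$, and it contributes at most $t$. Hence $w(S)\le2t$.

To remove the weights, let $\mathcal U$ be the set of pairs $u=(Q',\mathbf c)$, and put $R=4|\mathcal U|$ and $\Theta=R(3k)^d$. In every gadget, delete the left groups whose $3kd$ slots do not hold distinct variables. These groups have total probability at most $(3kd)^2/N\le1/4$. In a remaining group $u$, different slot tuples lead to different right groups, so every edge has weight $\Pr[u](3k)^{-d}$. Replace that group by $\lfloor R\Pr[u]\rfloor$ copies, each a separate group with the same neighbors and unit edges. The resulting graph is simple.

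If $\varphi$ is satisfiable, use the same label in every copy. Each gadget then contributes at least $(3k)^d(3R/4-|\mathcal U|)=\Theta/2$ edges at height 1.

If $\varphi$ is $\gamma$-far, take a set of height $t$ that spans $e$ edges. For each original left group, keep only the copy in which the set spans the most edges. This gives a set of height at most $t$ and weight at least $e/\Theta$ in the weighted graph. Hence $e\le2\Theta t$.

Finally, add isolated vertices until every group has size $7^{kd}2^K=2^{O(L\log L)}$. This does not change $\operatorname{val}^*$. There are at most $(2eN/M)^M$ multisets of each of the sizes $M$ and $M-d$, and there are $N^{O(d)}$ tuples of blocks. Since $d=O(\log K)$ and $N\ge2K$, we have $d\log N=O(K\log(N/K))$. So the size of the graph and the running time are $(N/K)^{O(K)}$. ∎

## Appendix D. Proof of Corollary 1

Consider the problem of distinguishing satisfiable from $\gamma$-far regular formulas on $N$ variables. We use three known facts.

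- It is NP-hard for some $\gamma>0$ (Feige, 1998).
- A 3-CNF formula can be made regular with a linear increase in size and a constant-factor loss in $\gamma$ (Papadimitriou and Yannakakis, 1991; Feige, 1998). So under Gap-ETH there are $\gamma,\varepsilon>0$ for which the problem has no $O(2^{\varepsilon N})$-time algorithm.
- By sparsification (Impagliazzo et al., 2001) and the quasi-linear PCP theorem (Dinur, 2007), under ETH there are $\gamma,a>0$ for which the problem has no $2^{O(N/\log^aN)}$-time algorithm.

Apply Theorem 2 and set $\alpha=1/r$. Then $V$ is diverse and $\mathrm{OPT}=\operatorname{val}^*/r$. For a suitable constant $c_1$, the size and running time of the reduction are at most $\bar n$, where
$$\log\bar n=c_1L\log L\cdot\log\frac N{L\log L}.$$
A polynomial-time algorithm whose ratio is below $L/4$ on graphs with at most $\bar n$ vertices solves the gap problem in time $\bar n^{O(1)}$. It remains to choose $L$.

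1. Given a large fixed $q$, take $L$ to be a small constant multiple of $\log q/\log\log q$, so that the groups have size at most $q$. Pad them to size $q$. Here $\bar n=N^{O(1)}$.
2. Take $L=\lceil\log^bN\rceil$ for a constant $b>2/\varepsilon$. For large $N$ we have $\log\bar n\le\log^{b+2}N$, and so $L/4>(\log\bar n)^{1-\varepsilon}$.
3. Take $L=\lfloor N/\log^{a+2}N\rfloor$. Then $\log\bar n$ is of order $L\log N\log\log N$, which is $o(N/\log^aN)$. Thus $L=\Omega(\log\bar n/(\log\log\bar n\,\log\log\log\bar n))$.
4. Take $L=\lfloor\delta N/\log N\rfloor$. Then $\log\bar n=O(\delta\log(1/\delta)N)$. Given the algorithm, fix $\delta>0$ so small that the total time is $O(2^{\varepsilon N})$. For this fixed $\delta$, we have $L=\Omega(\log\bar n/\log\log\bar n)$. ∎

## Appendix E. Proof of Theorem 3

Let $\sigma$ be the density returned, and let $S^*$ be optimal. We have $h(W_j)\le2^j$ and $|W_j|\le\kappa2^j$, so the padding of $W_j$ has at most $\kappa2^j$ vertices. Hence $w(W_j)\le\sigma\kappa2^j$, and the degrees $z$ in round $j$ sum to at most $4\sigma\kappa2^j$.

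Charge each edge of $S^*$ that is not inside $W_0$ to an endpoint that is removed in the earliest round. A vertex is charged at most its degree $z_v$ in that round.

- Step 2 removes vertices only when $2^j<q$, which happens in $\lceil\log q\rceil$ rounds. By (2), each such round charges at most $4\sigma\kappa\,h(S^*)\le8\sigma|S^*|$.
- A vertex removed in step 3 has $z_v\le4\sigma$. Over all rounds, these vertices are charged at most $4\sigma|S^*|$.
- The uncharged edges weigh at most $w(W_0)\le\sigma\kappa\le\sigma|S^*|$, since a diverse set has at least $\kappa$ vertices.

Thus $\mathrm{OPT}\le(8\lceil\log q\rceil+5)\sigma$. With linear-time selection, each round takes $O(m+n)$ operations. ∎

## Appendix F. Proof of Theorem 4

Maximize $\sum_{uv}w_{uv}\min\{x_u,x_v\}$ over $x\ge0$ with $x(V)=1$ and $\alpha_i\le x(C_i)\le\beta_i$ for all $i$. The normalized indicator of an optimal set is feasible, so the optimum is at least $\mathrm{OPT}'$. For an optimal $x$, let $S_\theta=\{v:x_v\ge\theta\}$.

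For $1\le s<n$, consider the intervals
$$\Big[\max\{|S_{1/s}\cap C_i|,\lfloor\alpha_is\rfloor\},\ \min\{|C_i|,\lceil\beta_is\rceil\}\Big].$$
The left endpoint is at most $|C_i|$ and at most $s\,x(C_i)\le\beta_is$, so each interval is nonempty. The left endpoints sum to at most $s$. The right endpoint is at least $s|C_i|/n$, so the right endpoints sum to at least $s$. Hence $S_{1/s}$ extends to a set $T_s$ of size $s$ that meets the rounded bounds.

Put $T_n=V$, and return the densest $T_s$. Call its density $\sigma$. For $\theta\in(0,1]$, we have $S_\theta\subseteq T_s$ with $s=\min\{n,\lceil1/\theta\rceil\}$. Therefore
$$\mathrm{OPT}'\le\int_0^1w(S_\theta)\,d\theta\le\sigma\int_0^1\min\{n,\,1+1/\theta\}\,d\theta\le(2+\ln n)\,\sigma.\qquad∎$$
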